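\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb,mathtools}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemme}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fm}{\F_m}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}

\title{The number of binary sequences with small periodic autocorrelation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The periodic autocorrelation of a random binary sequence of prime length $m$ is concentrated around $\sqrt{2m\log m}$. We count the sequences that do better. The proportion with autocorrelation at most $\lambda\sqrt m$ is $\exp(-(1+o(1))\,mQ(\lambda))$, where $Q$ is the Gaussian tail, whenever $\lambda$ and $mQ(\lambda)$ tend to infinity, however slowly. In particular, for each $\eps\in(0,1)$ and all large primes $m$, at least $(2-\eps)^m$ sequences have autocorrelation $O_\eps(\sqrt m)$. The analogous result holds for the absolute indicator of Boolean functions.
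\end{abstract}

\maketitle

\section{Introduction}

This article asks how many binary sequences have a periodic autocorrelation well below the typical value.

Let $m$ be an odd prime or a power of $2$, and let $\Fm$ be the field with $m$ elements. Let $S_m=(s_i)_{i\in\Fm}$ be uniformly distributed on $\{-1,1\}^{\Fm}$, and put
\[
C_u(S_m)=\sum_{i\in\Fm}s_is_{i+u},\qquad C(S_m)=\max_{u\in\Fm^*}|C_u(S_m)|.
\]
For prime $m$, $C(S_m)$ is the periodic autocorrelation of a sequence of length $m$. For $m=2^d$, it is the absolute indicator of a Boolean function of $d$ variables. Put $\kappa=1$ in the first case and $\kappa=2$ in the second. Each $C_u$ has variance $\kappa m$, and there are $n=\kappa(m-1)/2$ nonzero shifts up to sign. For a standard normal variable $Z$ and $\lambda>0$, write
\[
Q(\lambda)=P(Z>\lambda),\qquad \alpha=2Q(\lambda),\qquad \mu=n\alpha .
\]
Thus $\mu$ is the Gaussian estimate of the number of shifts, up to sign, with $|C_u|>\lambda\sqrt{\kappa m}$.

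Rodier, Caullery and F\'erard \cite{RCF} proved that $C(S_m)/\sqrt{2m\log m}\to1$ in probability along the primes. Caullery and Rodier \cite{CR} had treated Boolean functions. The sequences wanted in applications lie far in the lower tail of this distribution, where $C(S_m)$ is of order $\sqrt m$. The following theorem describes the tail down to that order.

\begin{theo}\label{theo}
Let $m$ be an odd prime or a power of $2$.
\begin{enumerate}
\item[a)] For every $\eps>0$ there is a $\lambda_0$, independent of $m$, such that if $\lambda\ge\lambda_0$ and $\mu\ge\lambda_0$, then
\[
e^{-(1+\eps)\mu}\le P\bigl(C(S_m)\le\lambda\sqrt{\kappa m}\bigr)\le e^{-(1-\eps)\mu}.
\]
\item[b)] In particular, for fixed $0<a<1$, as the primes $m\to\infty$,
\[
\log P\bigl(C(S_m)\le a\sqrt{2m\log m}\bigr)\sim-\frac{m^{1-a^2}}{2a\sqrt{\pi\log m}} .
\]
\end{enumerate}
\end{theo}

Part a) allows $\lambda$ to be a large constant. For large primes $m$, the number of sequences with $C(S_m)\le\lambda\sqrt m$ then lies between the two values $2^me^{-(1\pm\eps)(m-1)Q(\lambda)}$.

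Treating the autocorrelations as independent is a heuristic that goes back to Golay \cite{Gol}. It predicts the probability $(1-\alpha)^n$, and Theorem \ref{theo} shows that this exponent is asymptotically correct. Some lower bound on $\lambda$ is needed. Indeed, Legendre sequences have $C(S_m)\le3$, whereas $(1-\alpha)^n<2^{-m}$ for small fixed $\lambda$ and large $m$. We do not determine the exact exponent at a fixed $\lambda$. Our lower bound uses the transitive action of $\Fm^*$ on the nonzero shifts, and we make no claim for other lengths or for aperiodic autocorrelations.

For constructions of sequences with small correlation, see Schmidt's survey \cite{Sur}. The typical aperiodic autocorrelation was studied by Mercer \cite{Mer}, by Alon, Litsyn and Shpunt \cite{ALS}, and by Schmidt \cite{Sch}. Kasugai \cite{Kas} recently obtained its Gumbel limit law. He also used maximal-length sequences to construct sequences of every length with aperiodic, hence periodic, autocorrelation $O(\sqrt m)$. These results concern either the centre of the distribution or special sequences. In the setting of b), the concentration inequality used in \cite{RCF} bounds the probability only by a negative power of $m$. For $m$ \emph{linear} forms, Spencer \cite{Spe} showed that exponentially many sign vectors make every form $O(\sqrt m)$. Our lower bound is an analogue for the quadratic forms $C_u$, with the asymptotically correct exponent.

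The moments used in \cite{RCF} handle two shifts at a time. To handle all shifts at once we use entropy. For the upper bound, we add noise to a conditioned sequence and measure the entropy dissipated, as in the heat flow proof of subadditivity in \cite{CC}. The obstacle is that shifts with large autocorrelation may form a structured set. We remove such sets using a small family of containers in the sense of \cite{KW}, built by Maurey's sampling method as used in \cite{RV,HR}. For the lower bound, we generate the sequence in stages and steer each $C_u$ away from the threshold. The first stages follow a discrete F\"ollmer drift (see \cite{Leh}). The later ones become rapidly shorter, as in the algorithm of Kim and Roche \cite{KR}.

Section \ref{prelim} collects the preliminary results, and Section \ref{proof} proves the theorem. The Appendix shows that the steering can be carried out for all shifts simultaneously.

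\section{Preliminaries}\label{prelim}

Throughout, $\lambda$ and $\mu$ are large, and $o(1)$ refers to $\min(\lambda,\mu)\to\infty$. In particular $m\ge1/\alpha$ and $\lambda\le\sqrt{2\log m}$. We write $X\preceq Y$ for $X\le\lambda^{O(1)}Y$, $\gamma$ for the law of $Z$, and $\KL$ for relative entropy. When no second law is given, it is the uniform law on $\{-1,1\}^{\Fm}$. We abbreviate $S_m$ to $s$. The standard concentration and entropy inequalities that we use are in \cite{BLM}.

Fix a nontrivial additive character $e$ of $\Fm$. For $x\in\R^{\Fm}$ put
\[
\hat x(k)=m^{-1/2}\sum_ix_ie(-ik),\qquad c_u(x)=m^{-1/2}\sum_ix_ix_{i+u}.
\]
The Fourier transform preserves the Euclidean norm $\|\cdot\|$, and the transform of $c(x)$ is $|\hat x|^2$. We reserve $\|\cdot\|_q$ for $L^q$ norms of random variables.

\begin{lemme}\label{one}
Let $u\ne0$ and $X=\pm c_u(s)/\sqrt\kappa$. Then $P(X\ge t)\le e^{-(t-1)^2/2}$ for $t\ge1$, and $P(X\ge t)=(1+o(1))Q(t)$ uniformly for $t\le3\lambda$. Hence, uniformly over monotone $\psi:\R\to[0,2]$,
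\[
\E\psi(X)=(1+o(1))\int\psi\,d\gamma+O(\alpha^5).
\]
\end{lemme}

\begin{proof}
For prime $m$, the products $s_is_{i+u}$ with $i\ne0$ are independent signs \cite[Lemma 1]{RCF}. For even $m$, $C_u$ is twice a sum of $m/2$ independent signs. Apply Hoeffding's inequality and Cram\'er's theorem, which gives the Gaussian tail asymptotics for $t=o(m^{1/6})$. For the last formula, integrate over the level sets of $\psi$.
\end{proof}

Put $y_k=|\hat s(k)|^2$, $L=\lambda^{20}$ and $\sigma(s)=\sum_k(y_k-L)_+$.

\begin{lemme}\label{period}
If $0\le w_k\le1/4$, then $\E\exp\sum_kw_k(y_k-1)\le\exp\bigl(2\sum_kw_k^2\bigr)$. Moreover $\E e^{\sigma/4}\le e^\mu$.
\end{lemme}

\begin{proof}
The quadratic form $\sum w_ky_k$ is nonnegative, with eigenvalues $(w_k+w_{-k})/2$. Its exponential is a Gaussian average of exponentials of linear forms. Since $\cosh t\le e^{t^2/2}$, its expectation can only increase when $s$ is replaced by a standard Gaussian vector. Now use $-\frac12\log(1-2w)\le w+2w^2$. Finally,
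\[
\E e^{\sigma/4}\le\sum_{S\subset\Fm}\E\exp\sum_{k\in S}\frac{y_k-L}4\le(1+2e^{-L/4})^m\le e^\mu.\qedhere
\]
\end{proof}

A few large $y_k$ can move all the autocorrelations at little cost in probability, so we truncate them. Fix a smooth function $\chi$ with $\chi(y)=y$ on $[0,2L]$, constant on $[3L,\infty)$, and such that $0\le\chi'\le1$ and $\chi''=O(1/L)$. Define real vectors $z=z(s)$ and $\tilde s$ by
\[
\hat z(k)=\kappa^{-1/2}\chi(y_k),\qquad \hat{\tilde s}(k)=\chi'(y_k)\hat s(k).
\]
Let $\Delta_iF$ be the change in $F(s)$ when $s_i$ is flipped, and put
\[
\cL F=\frac14\sum_i\Delta_iF,\qquad\Gamma(F)=\frac18\sum_i(\Delta_iF)^2.
\]

\begin{lemme}\label{incr}
The following hold for every $s$, with $u$ ranging over $\Fm^*$.
\begin{enumerate}
\item[(a)] We have $\|\tilde s-s\|^2\le2\sigma$ and
\[
\Delta_iz_u=-2(\kappa m)^{-1/2}s_i(\tilde s_{i+u}+\tilde s_{i-u})+r_{ui},
\]
where $\sum_ur_{ui}^2=O(\sigma/m^2)$ for each $i$.
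\item[(b)] We have $\Delta_iz_u=O(\lambda^{-10})$. The matrix $((\Delta_iz_u)^2)_{u,i}$ has bounded row and column sums.
\item[(c)] We have $\cL z_u=-z_u+p_u$, where $\hat p=O(L)$ and $\hat p$ has at most $\sigma$ nonzero entries.
\end{enumerate}
\end{lemme}

\begin{proof}
Let $S=\{k:y_k>3L/2\}$, so that $|S|\le\sigma\le m$. The function $\zeta\mapsto\chi(|\zeta|^2)$ has bounded second derivatives on $\mathbb C$. Hence
\[
\Delta_i\chi(y_k)=-\frac{4s_i}{\sqrt m}\chi'(y_k)\operatorname{Re}\bigl(\hat s(k)e(ik)\bigr)+\frac4m+O\Bigl(\frac{1_S(k)}m\Bigr).
\]
Invert the Fourier transform. The constant $4/m$ affects only $u=0$, and we obtain the formula in (a). Also $\|\tilde s-s\|^2\le\sum_{y_k>2L}y_k\le2\sigma$.

Part (b) follows from (a), from $\|\tilde s\|^2\le m$, and from
\[
|\tilde s_i-s_i|\le m^{-1/2}\sum_{y_k>2L}\sqrt{y_k}\le\sqrt{m/L}.
\]
Summing the first display over $i$ gives $\cL\chi(y_k)=1-y_k\chi'(y_k)+O(1_S(k))$. This equals $1-\chi(y_k)+O(L1_S(k))$, which proves (c).
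\end{proof}

\begin{lemme}\label{conc}
Let $V\subset\Fm^*$. For $u\in V$, let $\psi_u:\R\to(0,2]$ satisfy $|\psi_u'|\le\lambda^2\psi_u$ and $|\psi_u''|\le3\lambda^4\psi_u$. Put $N=\sum_{u\in V}\psi_u(z_u)$. Then
\[
\E N=\sum_{u\in V}\E\psi_u(c_u/\sqrt\kappa)+O(m\alpha^5),
\]
and for every real $t<\lambda^{-25}$,
\[
\log\E e^{tN}\le\frac{t\,\E N}{1-\lambda^{25}t}.
\]
\end{lemme}

\begin{proof}
By Lemma \ref{period}, $\E\|z-c/\sqrt\kappa\|^2=O(me^{-L/4})$. This gives the first assertion.

Expand $\Delta_iN$ by Taylor's formula. By Lemma \ref{incr}(a), the matrix $(\Delta_iz_u)$ has operator norm $O(\sqrt L)$. By Lemma \ref{incr}(b), the remainder is $O\bigl(\lambda^4\sum_u\psi_u(z_u)(\Delta_iz_u)^2\bigr)$, and the matrix $((\Delta_iz_u)^2)$ has bounded operator norm. Hence $\Gamma(N)=O(\lambda^{24}N)$.

Let $G(t)=\log\E e^{tN}$. The logarithmic Sobolev inequality on the cube states that the entropy of $e^F$ is $O(\E[\Gamma(F)e^F])$. It gives $tG'-G\le\lambda^{25}t^2G'$. So $G/t-\lambda^{25}G$ is nonincreasing, and its value at $0$ is $\E N$. The bound follows for both signs of $t$.
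\end{proof}

For the next two propositions, put
\[
\rho=\alpha^{0.99},\qquad\theta=\alpha^{1.03},\qquad\tau=\alpha^{0.1}.
\]
Call $s$ \textbf{regular} if it has the following three properties.
\begin{enumerate}
\item[(i)] $\sigma(s)\le\rho m$ and $C(s)\le\alpha^{1/4}m$.
\item[(ii)] The set $U(s)=\{u\ne0:|z_u|\ge0.998\lambda\}$ has at most $\rho m$ elements.
\item[(iii)] For every $g\in[-1,1]^{\Fm}$ with at most $\rho m$ nonzero entries,
\[
\sum_k\bigl(\min(y_k,3L)-1\bigr)\min(|\hat g(k)|,\tau)^2\le\theta m.
\]
\end{enumerate}

\begin{prop}\label{regular}
The probability that $s$ is not regular is at most $\exp(-m\alpha^{0.995})$.
\end{prop}

\begin{proof}
It suffices to show that each property fails with probability at most $\exp(-\rho m/\lambda^{O(1)})$. For (i), use Lemmas \ref{one} and \ref{period}.

For (ii), apply Lemma \ref{conc} with $t=\lambda^{-25}/2$ and
\[
\psi_u(x)=\sum_\pm\bigl(1+e^{-\lambda^2(\pm x-0.998\lambda)}\bigr)^{-1}.
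\]
Here $N\ge|U(s)|/2$, and $\E N\le m\alpha^{0.994}$ by Lemma \ref{one}.

For (iii), round the entries of $g$ towards $0$ to multiples of $\alpha$. This changes the sum by $O(L\alpha\rho m)=o(\theta m)$ and leaves $\exp O(\lambda^2\rho m)$ possible vectors. For each of them, apply Lemma \ref{period} with $w_k=\tau^{-1}\min(|\hat g(k)|,\tau)^2$. We have $\sum w_k^2\le\rho m$. So the sum in (iii) exceeds $\theta m/2$ with probability at most $\exp(2\rho m-\alpha^{0.93}m/2)$. The union bound concludes the proof.
\end{proof}

Property (iii) is useful when $\hat g$ is small. The next proposition arranges this by deleting a set of shifts taken from a short list.

\begin{prop}\label{contain}
There is a family $\cW$ of sets $W=-W\subset\Fm$, each of size at most $\alpha^{0.8}m$, with $\log|\cW|\le\alpha^{1.3}m$ and the following property. For every $U\subset\Fm$ with $|U|\le\rho m$, there is $W\in\cW$ such that
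\begin{equation}\label{flat}
\sum_k(|\hat g(k)|-\tau)_+^2\le\theta m
\end{equation}
for all $g\in[-1,1]^{\Fm}$ supported on $U\setminus W$.
\end{prop}

\begin{proof}
If $m\le\alpha^{-1.78}$, then $|\hat g|\le\rho\sqrt m\le\tau$, and we take $\cW=\{\emptyset\}$. Assume that $m>\alpha^{-1.78}$. Let $Hg$ be the real vector with Fourier transform $\hat g\,(1-\tau/|\hat g|)_+$. The left side of \eqref{flat} is $\|Hg\|^2$, and $\langle g,Hg\rangle\ge\|Hg\|^2$.

Let $g\in[-1,1]^{\Fm}$ be supported on $U$. Independently for each $u$, put $g'_u=\alpha^{-1/2}\sgn g_u$ with probability $\alpha^{1/2}|g_u|$, and $g'_u=0$ otherwise. Each $\widehat{g'}(k)-\hat g(k)$ is a centred sum of independent terms of size $O(\alpha^{0.39})$, with variance at most $\alpha^{0.49}$. At most $4\rho m/\tau^2$ frequencies have $|\hat g|>\tau/2$. Any other frequency contributes to $Hg'-Hg$ only if $|\widehat{g'}-\hat g|>\tau/2$, and by Bernstein's inequality its mean square contribution is $O(\alpha^5)$. The thresholding map is $1$-Lipschitz, so $\E\|Hg'-Hg\|^2\le5\alpha^{1.28}m$.

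By Markov's inequality, some $g'$ has at most $3\alpha^{1.49}m$ nonzero entries and satisfies $\|Hg'-Hg\|^2\le\alpha^{1.27}m$. In particular $\|Hg'\|^2\le4\rho m$. As $U$ and $g$ vary, at most $\exp O(\lambda^2\alpha^{1.49}m)$ vectors $g'$ arise. For each of them, the set
\[
W(g')=\{u:|(Hg')_u|>\theta/(4\rho)\}
\]
has at most $64\alpha^{0.91}m$ elements.

Suppose that $g$ violates \eqref{flat}. Then $\langle g,Hg'\rangle\ge\theta m-\alpha^{1.13}m\ge3\theta m/4$. The shifts outside $W(g')$ contribute at most $\theta m/4$. By the Cauchy--Schwarz inequality, $W(g')$ therefore contains at least $\theta^2m/(16\rho)$ points of the support of $g$. Remove $W(g')$ from $U$ and repeat. The process stops after at most $16\alpha^{-0.08}$ steps. So we may take for $\cW$ the unions of at most $16\alpha^{-0.08}$ sets $W(g')\cup-W(g')$.
\end{proof}

The lower bound rests on one more proposition. Call a random vector $x\in[-1,1]^{\Fm}$ \textbf{$M$-tame} if
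\begin{itemize}
\item it is an $M^2$-Lipschitz function of a standard Gaussian vector;
\item its law is invariant under $x\mapsto-x$ and under the dilations $(x_i)\mapsto(x_{ai})$, $a\in\Fm^*$;
\item $\beta=\E\|x\|^2/m$ is at least $1/2$.
\end{itemize}

\begin{prop}\label{steer}
There is an absolute constant $B\ge100$ such that the following holds for every sufficiently large $M$ and every $M$-tame $x$.
\begin{enumerate}
\item[(a)] $\|c_1(x)\|_q\le M^5\sqrt q$ for all $q\ge2$.
\item[(b)] Suppose that $m\ge M^B$. Let $D:\R\to\R$ be $M$-Lipschitz and vanish on $[-h,h]$, where $P(|c_1(x)|\ge h-2/M)\le M^{-B}$. Then there is an odd $3M^7$-Lipschitz map $v:\R^{\Fm}\to[-M^{-2},M^{-2}]^{\Fm}$, commuting with dilations, such that
\begin{gather*}
P\Bigl(\bigl|c_1(x+v(x))-c_1(x)-D(c_1(x))\bigr|>M^{-2}\Bigr)\le e^{-M},\\
\E\|v(x)\|^2\le\frac m{4\beta}\Bigl(\E D(c_1(x))^2+M^{-2}\E|D(c_1(x))|+e^{-M}\Bigr).
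\end{gather*}
\end{enumerate}
\end{prop}

The proof is given in the Appendix (Section \ref{annex}).

\section{Proof of Theorem \ref{theo}}\label{proof}

Part b) follows from a) and $Q(\lambda)\sim e^{-\lambda^2/2}/(\lambda\sqrt{2\pi})$. Fix $0<\eps\le1/10$ and let $A=\{s:C(s)\le\lambda\sqrt{\kappa m}\}$. To prove a), it suffices to show that
\begin{equation}\label{goal}
(1-2\eps-o(1))\mu\le-\log P(A)\le(1+7\eps+o(1))\mu .
\end{equation}
Implied constants may depend on $\eps$ unless we say otherwise.

\subsection{The upper bound on $P(A)$}

We may assume that $P(A)\ge e^{-\mu}$. By Lemma \ref{period}, the set $A'=A\cap\{\sigma\le16\mu\}$ has $P(A')\ge P(A)/2$. Let $s(0)$ be uniform on $A'$, and flip each coordinate independently at rate $1/4$ until time $t_*=1/\lambda$. The process $s(t)$ has generator $\cL$. At each time its density with respect to the uniform law is at most $2e^\mu$. Lemma \ref{period} and Proposition \ref{regular} give
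\begin{equation}\label{stay}
\E\sigma(s(t))=O(\mu),\qquad P(s(t)\text{ is not regular})\le\exp(-m^{0.005}/2).
\end{equation}

\subsubsection*{Recorded data}
At time $0$, record the numbers $\kappa^{-1/2}(y_k-\chi(y_k))$, rounded down to multiples of $\alpha$. At most $16\mu/L$ of them are nonzero, and their sum is at most $16\mu$. So the record has $\exp O(\lambda^2\mu/L)=e^{o(\mu)}$ possible values. Its inverse Fourier transform $a$ is real and even, and at time $0$
\begin{equation}\label{start}
\sum_{u\ne0}(|z_u+a_u|-\lambda)_+^2\le\alpha^2\mu.
\end{equation}

At each time $t_j=j\alpha^{0.05}<t_*$, $j\ge0$, also record a set $W_j\in\cW$ given by Proposition \ref{contain} for $U(s(t_j))$. If $s(t_j)$ is not regular, record a fixed member of $\cW$. Let $V_t$ be the set of nonzero shifts outside all the $W_j$ with $t_j\le t$. Then $|V_{t_*}|=(1-o(1))m$.

Let $\nu_t$ be the conditional law of $s(t)$ given everything recorded up to time $t$, and put $H(t)=\E\KL(\nu_t)$. Conditioning on a variable with $r$ values increases the mean relative entropy by at most $\log r$. Hence $H(0)\le-\log P(A)+o(\mu)$, and the jumps of $H$ add up to $o(\mu)$.

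\subsubsection*{The test function}
Fix a smooth nondecreasing $\vartheta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[\eps,\infty)$. Put
\[
k_u^\pm(x)=\vartheta\bigl(\lambda(\pm x-\lambda)+\min(\pm\lambda a_u,1)\bigr)\quad\text{if }\pm\lambda a_u\ge-1,
\]
and $k_u^\pm=0$ otherwise. Since $e^b+e^{-b}\ge2$ for all $b$, and $e>2$,
\begin{equation}\label{mass}
(1-o(1))e^{-\eps}\alpha\le\int(k_u^++k_u^-)\,d\gamma\le3\alpha.
\end{equation}
Let $O_tk(x)=\E k(e^{-t}x+\sqrt{1-e^{-2t}}Z)$ be the Ornstein--Uhlenbeck semigroup. Define
\[
\phi_u(t,x)=\log\bigl(1-(1-\eps)O_t(k_u^++k_u^-)(x)\bigr),\qquad F_t(s)=\frac\kappa2\sum_{u\in V_t}\phi_u(t,z_u(s)).
\]
Then $\log\eps\le\phi_u\le0$, and $\partial_t\phi_u=\phi_u''-x\phi_u'+\phi_u'^2$. For $t\le t_*$, the first three $x$-derivatives of $\phi_u$ are $O(\lambda^3)$. They are $O(\alpha^{10})$ when $|x|\le0.999\lambda+1$, since the Gaussian variance is at most $2/\lambda$.

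By \eqref{start}, $\E F_0(s(0))=o(\mu)$. Since $\phi_u\le0$, the function $-\E F_t(s(t))$ can only jump downwards. We claim that between the times $t_j$,
\begin{equation}\label{deriv}
\frac d{dt}\bigl(H(t)-\E F_t\bigr)\le\E\bigl[\cL F_t+\Gamma(F_t)-\partial_tF_t\bigr]\le o(\mu).
\end{equation}

\subsubsection*{Proof of \eqref{deriv}}
Let $f$ be the density of $\nu_t$, and let $f^i$ be its value after flipping $s_i$. Then $-\frac d{dt}\KL(\nu_t)$ is the uniform average of $\frac18\sum_i\Delta_if\,\Delta_i\log f$. The logarithmic mean is at most the arithmetic mean, so
\[
2\Delta_if\,\Delta_iF\le\Delta_if\,\Delta_i\log f+\tfrac12(f+f^i)(\Delta_iF)^2.
\]
Summing and averaging gives $\frac d{dt}\KL(\nu_t)\le\int(2\cL F+\Gamma(F))\,d\nu_t$. This proves the first inequality.

For the second, let $t_j<t<t_{j+1}$. The integrand is always $m^{O(1)}$. By \eqref{stay}, we may therefore suppose that $s(t_j)$ and $s(t)$ are regular. Unless stated otherwise, all quantities are evaluated at $s(t)$.

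Put $g_u=\phi_u'(t,z_u)$ for $u\in V_t$, and $g_u=0$ otherwise. This vector is even. Let $w_u$ be the maximum of $|\phi_u'|+|\phi_u''|+|\phi_u'''|$ within distance $1$ of $z_u$. Then $w_u\preceq1$, and $\sum w_u\preceq\rho m$ by (ii). By (i) and Lemma \ref{incr}(a), we have $\Delta_iz_u=O(\sqrt\rho)$ and $\Gamma(z_u)=1+O(\alpha^{1/4})$. Taylor's formula and Lemma \ref{incr}(c) give
\[
\Bigl|\cL F_t-\frac\kappa2\sum_{u\in V_t}(\phi_u''-z_u\phi_u')-\frac\kappa2\langle g,p\rangle\Bigr|\preceq\alpha^{1/4}\rho m.
\]

The second order remainder in $\Delta_iF_t$ is at most $R_i=\sum_uw_u(\Delta_iz_u)^2$. By Lemma \ref{incr}, $\sum_iR_i\preceq\rho m$ and $\max_iR_i\preceq\rho$. So $\|R\|^2\preceq\rho^2m$. The contribution of the $r_{ui}$ satisfies the same bound. The remaining part of $\Delta_iF_t$ is $-2\sqrt{\kappa/m}\,s_i\sum_ug_u\tilde s_{i+u}$. By Parseval's identity,
\[
\Gamma(F_t)-\frac\kappa2\sum_k\min(y_k,3L)|\hat g(k)|^2\preceq\rho^{3/2}m.
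\]
In view of the equation satisfied by $\phi_u$, it remains to bound from above the mean of
\begin{equation}\label{rest}
\langle g,p\rangle+\sum_k\bigl(\min(y_k,3L)-1\bigr)|\hat g(k)|^2.
\end{equation}

Write $g=g^0+g^1$, where $g^0$ is the restriction of $g$ to $U(s(t_j))$. By Lemma \ref{incr},
\[
e^{t-t_j}z_u(s(t))-z_u(s(t_j))-\int_{t_j}^te^{r-t_j}p_u(s(r))\,dr
\]
is a martingale with jumps $O(\lambda^{-10})$ and predictable variation $O(\alpha^{0.05})$. By the martingale form of Bernstein's inequality, its modulus exceeds $1$ with probability $O(\alpha^{10})$. By \eqref{stay}, the mean number of $u$ for which the integral has modulus greater than $1$ is $O(\alpha^{0.1}L^2\mu)$. So on average at most $\theta m$ shifts outside $U(s(t_j))$ have $|z_u(s(t))|\ge0.999\lambda$. Hence $\E\|g^1\|^2\preceq\theta m$.

After division by $O(\lambda^3)$, the vector $g^0$ satisfies both \eqref{flat} and (iii). Note that
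\[
|\zeta|^2-\min(|\zeta|,\tau)^2\le2|\zeta|(|\zeta|-\tau)_+ ,
\]
and that $\hat p$ has at most $\rho m$ nonzero entries, each $O(L)$. By the Cauchy--Schwarz inequality, \eqref{rest} is
\[
\preceq\tau\rho m+\sqrt{\rho\theta}\,m+\sqrt{\rho m}\,\|g^1\|+\|g^1\|^2.
\]
The mean of this bound is $\preceq\alpha^{1.01}m$, which is $o(\mu)$. This proves \eqref{deriv}.

\subsubsection*{The final time}
Integrating \eqref{deriv} and accounting for the jumps, we obtain
\begin{equation}\label{final}
-\log P(A)\ge H(t_*)-\E F_{t_*}-o(\mu).
\end{equation}
Fix the recorded data. Put $\eta=e^{-\sqrt\lambda}$ and
\[
K_u^\pm=O_{t_*}k_u^\pm+\alpha^2,\qquad\psi_u=\sum_\pm\frac{K_u^\pm}{K_u^\pm+\eta},\qquad N=\sum_{u\in V_{t_*}}\psi_u(z_u).
\]
Differentiate the Gaussian kernel and split according to whether $|Z|\le3\lambda$. This shows that each $K=K_u^\pm$ satisfies $|K'|\le\lambda^2K$ and $|K''|\le\lambda^4K$. So Lemma \ref{conc} applies.

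By Gaussian hypercontractivity, $O_t$ is a contraction from $L^{1+e^{-2t}}(\gamma)$ to $L^2(\gamma)$. Therefore $\int K^2d\gamma=O(\alpha^{1+\tanh t_*})=o(\eta\alpha)$. We also have
\[
K-K^2/\eta\le\eta K/(K+\eta)\le K.
\]
Lemmas \ref{one} and \ref{conc} and \eqref{mass} now show that, under the uniform law, $\eta\,\E N\ge(1-o(1))e^{-\eps}\alpha m$.

Put $\ell=(1-\eps)\kappa\eta/2$. Then $-F_{t_*}\ge\ell N-O(\alpha^2m)$. The variational formula for relative entropy and Lemma \ref{conc} give
\[
\KL(\nu_{t_*})+\ell\int N\,d\nu_{t_*}\ge-\log\E e^{-\ell N}\ge\frac{\ell\,\E N}{1+\lambda^{25}\ell}\ge(1-2\eps-o(1))\mu.
\]
Average over the recorded data and use \eqref{final}. This proves the first inequality in \eqref{goal}.

\subsection{The lower bound on $P(A)$}

We construct a law that is concentrated on $A$ and has relative entropy at most $(1+7\eps+o(1))\mu$.

\subsubsection*{The stages}
The construction uses constants $T\ge1$, $\delta_*\in(0,1/16]$, $R\ge1$ and an integer $K\ge T$. They depend only on $\eps$ and will be chosen in this order. Put
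\[
\delta_j=T/K\quad(0\le j<K),\qquad\delta_j=\delta_*^{10^{j-K}}\quad(j\ge K),\qquad M_j=\lambda^{20\cdot10^j}.
\]
Let $J\ge K$ be least with $\delta_J\le(\log m)^{-10}$. Define $b_0<\dots<b_{J+1}=1$ by $\lambda^2(b_{j+1}^4-b_j^4)=\delta_j$. For large $\lambda$, we have $b_j=1-o(1)$ and $M_j\ge\lambda^{10}/\delta_j$. Also $\log M_J=O((\log\log m)^2)$, so $M_J^B\le m$.

For $|t|\le b(1-\eta)$, let $\varrho_{b,\eta}(t)$ be the law with mass $(1-\eta\pm t/b)/2$ at $\pm b$ and mass $\eta$ spread uniformly on $(-b,b)$. Its mean is $t$. Write $\clip_r$ for the projection onto $[-r,r]$. If $\eta>0$ and $X$ is uniform on $[-1,1]$, then
\begin{equation}\label{round}
b\clip_1\bigl((X+t/b)/\eta\bigr)\quad\text{has law }\varrho_{b,\eta}(t).
\end{equation}
Put $\eta_j=1/M_j$ for $j\le J$, and $\eta_{J+1}=0$. Let $x^0$ have independent coordinates of law $\varrho_{b_0,\eta_0}(0)$. It is $M_0$-tame, because $X$ is a $1$-Lipschitz function of a normal variable.

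Put $\omega=\lambda/\sqrt\kappa$ and $Y_j=\omega c_1(x^j)$. On this scale the threshold is $\lambda^2$. Suppose that $x^j$ is $M_j$-tame and that $D_j$ is an $M_j$-Lipschitz function vanishing on $[-h_j,h_j]$, with
\begin{equation}\label{hyp}
P(|Y_j|\ge h_j-2\omega/M_j)\le M_j^{-B}.
\end{equation}
Let $v_j$ be the map given by Proposition \ref{steer} for $t\mapsto D_j(\omega t)/\omega$, and put $\bar x=x^j+v_j(x^j)$. Given $x^j$, draw the coordinates of $x^{j+1}$ independently with laws $\varrho_{b_{j+1},\eta_{j+1}}(\bar x_i)$. Let $I_j$ be the mean relative entropy of this transition with respect to the one with $v_j=0$.

If all the $v_j$ were zero, $x^{J+1}$ would be uniform on $\{-1,1\}^{\Fm}$. By the chain rule, the law $\nu$ of $x^{J+1}$ therefore satisfies
\begin{equation}\label{chain}
\KL(\nu)\le\sum_{j\le J}I_j.
\end{equation}

\begin{lemme}\label{step}
The transition is well defined, and $x^{j+1}$ is $M_{j+1}$-tame if $j<J$. Outside an event determined by $x^j$, of probability at most $3e^{-M_j}$,
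\[
Y_{j+1}=Y_j+D_j(Y_j)+e_j+N_j,
\]
where $e_j$ is determined by $x^j$, $|e_j|\le1/M_j$, and conditionally on $x^j$
\[
\E N_j=0,\qquad\E N_j^2=(1+o(1))\delta_j,\qquad\E e^{tN_j}\le e^{3\delta_jt^2}\quad(|t|\le M_j).
\]
Moreover
\[
I_j\le(1+o(1))\,n\,\frac{\E D_j(Y_j)^2}{2\delta_j}+O\Bigl(\frac{n\,\E|D_j(Y_j)|}{M_j}+nM_je^{-M_j}\Bigr).
\]
These estimates are uniform in $j$.
\end{lemme}

\begin{proof}
Drop the index $j$, and write $b'$ and $\eta'$ for $b_{j+1}$ and $\eta_{j+1}$. We have $b'^2-b^2=(1+o(1))\delta/(2\lambda^2)$ and $1/M=o(\delta/\lambda^2)$. Hence $|\bar x_i|\le b'(1-\eta')$. The symmetries are preserved. If $j<J$, then by \eqref{round} the new Lipschitz constant is at most $M^{10}(1+(1+3M^7)M^2)\le M^{20}$.

Exclude the following events: the exceptional event of Proposition \ref{steer}(b); the event that more than $2m/M$ coordinates of $x^j$ lie in $(-b,b)$; and, for odd $m$, the event $|c_2(x^j)|>m^{1/4}$. Each has probability at most $e^{-M}$. For the last two, use Chernoff's bound and Proposition \ref{steer}(a).

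Put $N=\omega(c_1(x^{j+1})-c_1(\bar x))$. The conditional variance $V_i$ of $x_i^{j+1}$ is $(1+o(1))\delta/(2\lambda^2)$ if $|x_i^j|=b$, and at most $1$ otherwise. Also $\sum_i(\bar x_{i+1}+\bar x_{i-1})^2=(2\kappa+o(1))m$. So $N$ is centred, with variance
\[
\frac{\omega^2}m\sum_i\bigl(V_i(\bar x_{i+1}+\bar x_{i-1})^2+\kappa V_iV_{i+1}\bigr)=(1+o(1))\delta.
\]
Revealing the coordinates one at a time writes $N$ as a martingale with increments at most $4\omega/\sqrt m$ and predictable variation at most $3\delta$. The exponential bound follows from $e^x\le1+x+x^2$ for $|x|\le1$.

Finally, the second derivative of $t\mapsto\KL(\varrho_{b',\eta'}(t)\,\|\,\varrho_{b',\eta'}(x_i^j))$ is
\[
\frac{1-\eta'}{b'^2(1-\eta')^2-t^2}\le(1+o(1))\frac{2\lambda^2}\delta\qquad(|t|\le b+M^{-2}).
\]
Hence $I_j\le(1+o(1))\lambda^2\delta^{-1}\E\|v_j\|^2$. Apply Proposition \ref{steer}(b), with $\beta=1-o(1)$.
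\end{proof}

\subsubsection*{The drifts}
Fix a smooth nondecreasing function $\ell$ that vanishes on $(-\infty,0]$, satisfies $\ell(t)\ge(t-\eps)_+$, and has bounded derivatives of each positive order. For $0\le t\le T$ put
\[
\varphi_t(\xi)=-\log\E\exp\bigl(-R\,\ell(\xi+2\eps+\sqrt tZ)\bigr).
\]
This function is nonnegative and nondecreasing in $\xi$, and $\partial_t\varphi=(\varphi''-\varphi'^2)/2$. Differentiating under the expectation shows that its $\xi$-derivatives of orders $1$ to $4$ are $O_{R,T}(\min(1,e^{5\xi}))$.

For every $R$ we have $\varphi_T(\xi)\le-\log Q((\xi+2\eps)/\sqrt T)$. Moreover
\[
\int-\log Q(\xi/\sqrt T)\,e^{-\xi-T/2}\,d\xi\longrightarrow1\qquad(T\to\infty).
\]
Indeed, the range $\xi\ge-T/4$ contributes $o(1)$. On the remaining range $-\log Q\sim1-Q$, and the full integral with $1-Q$ in place of $-\log Q$ equals $1$. We choose $T$ so that, for all $R$,
\begin{equation}\label{chooseT}
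\int\varphi_T(\xi)e^{-\xi-T/2}\,d\xi\le e^{2\eps}(1+\eps).
\end{equation}

For $j<K$, put $\delta=T/K$, $h_j=0.96\lambda^2$ and
\[
D_j(y)=-\delta\,\sgn(y)\,\varphi_{T-j\delta}'(|y|-\lambda^2)\min\bigl(1,(|y|-h_j)_+\bigr).
\]
For $j\ge K$, put
\[
h_K=\lambda^2-\eps,\qquad h_{j+1}=h_j+3\delta_j^{1/4},\qquad D_j(y)=\clip_{h_j}(y)-y.
\]
We require $\delta_*$ to be so small that every $h_j$ is at most $\lambda^2$. In all cases $D_j$ is $M_j$-Lipschitz and $|y+D_j(y)|\le|y|$, once $\lambda$ is large.

\subsubsection*{The mass near the threshold}
Put
\[
\psi(\xi)=\bigl(\log(1+e^\xi)\bigr)^4,\qquad\Psi(y)=\sum_\pm\psi(\pm y-\lambda^2).
\]
The function $\Psi$ is even and convex, with $|\Psi'|\le4\Psi$ and $\Psi''\le16\Psi$. We first show that, for each fixed continuous nondecreasing $f$ with $0\le f=O(\psi)$,
\begin{equation}\label{init}
\sum_\pm\E f(\pm Y_0-\lambda^2)\le\alpha\Bigl(\int f(\xi)e^{-\xi-T/2}\,d\xi+o(1)\Bigr).
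\end{equation}
Let $s$ be the vector of signs of $x^0$. Except with probability $e^{-M_0}$, at most $2m/M_0$ coordinates have $|x_i^0|\ne b_0$. Conditioning on the $|x_i^0|$ and using Hoeffding's inequality, we get $|c_1(x^0)-b_0^2c_1(s)|\le\lambda^{-2}$ except with probability $O(\alpha^{10})$.

Now use Lemma \ref{one} and $b_0^4\le1-T/\lambda^2$. For fixed $\xi$, the probability $P(\pm Y_0-\lambda^2\ge\xi)$ is at most $(1+o(1))\frac\alpha2e^{-\xi-T/2}$. It is $O(\alpha e^{-\xi})$ uniformly for $-\lambda^2/2\le\xi\le\lambda^2$. The values outside this range contribute $o(\alpha)$ to \eqref{init}, by $\psi(-\lambda^2/2)\le e^{-2\lambda^2}$ and Proposition \ref{steer}(a). Dominated convergence gives \eqref{init}.

Outside the exceptional event of Lemma \ref{step}, Taylor's formula gives
\[
\E\bigl(\Psi(Y_{j+1})\mid x^j\bigr)\le e^{4/M_j}(1+O(\delta_j))\Psi(Y_j),
\]
with an absolute implied constant. For $j<J$, Proposition \ref{steer}(a) and the Cauchy--Schwarz inequality show that the exceptional event contributes at most
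\begin{equation}\label{exc}
M_j^{O(1)}e^{-M_j/2}\le\alpha^2M_j^{-20}
\end{equation}
to $\E\Psi(Y_{j+1})$. As long as the construction is defined, we therefore have
\begin{equation}\label{weight}
\E\Psi(Y_j)\le C_T\alpha\qquad(j\le J),
\end{equation}
where $C_T$ depends only on $T$. For $j\ge K$, Lemma \ref{step} with $t=\pm\delta_j^{-1/2}$ also gives
\begin{equation}\label{tail}
P\bigl(|Y_{j+1}|\ge h_j+2\delta_j^{1/4}\bigr)\le50\exp(-\delta_j^{-1/4}).
\end{equation}

We can now verify \eqref{hyp} by induction. If $10^j\le\lambda$, then \eqref{weight} gives
\[
P(|Y_j|\ge0.95\lambda^2)\le e^{-\lambda^2/4}\le M_j^{-B}.
\]
If $10^j>\lambda$, then $j>K$ and $\delta_{j-1}^{-1/4}\ge2^{10^{j-K-1}}\ge10^{3j}$ for large $\lambda$. In this case \eqref{hyp} follows from \eqref{tail} at stage $j-1$. So every stage is defined.

Apply \eqref{tail} with $j=J$. By invariance under dilations and the union bound,
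\begin{equation}\label{success}
\nu(A)\ge1-1/m.
\end{equation}

\subsubsection*{The entropy spent}
We begin with the late stages. Let $K\le j<J$, and put $g=(h_j-|Y_j|)_+$. Outside the exceptional event,
\[
|D_{j+1}(Y_{j+1})|\le\bigl(|N_j|-g-2\delta_j^{1/4}\bigr)_+.
\]
We have $t_+^2\le\exp(t\delta_j^{-1/2})$ and $\delta_j^{-1/2}\ge4$. Also $e^{-4g}=O(\Psi(Y_j))$. Hence, with an absolute implied constant,
\[
\E D_{j+1}(Y_{j+1})^2=O\bigl(C_T\alpha\exp(-2\delta_j^{-1/4})+\alpha^2M_j^{-20}\bigr).
\]
Since $\delta_{j+1}=\delta_j^{10}$, we can choose $\delta_*$, depending only on $T$ and $\eps$, so that
\begin{equation}\label{late}
\sum_{K<j\le J}\frac{\E D_j(Y_j)^2}{2\delta_j}\le\eps\alpha.
\end{equation}

We turn to the early stages. For $j\le K$, put $\Phi_j(y)=\sum_\pm\varphi_{T-j\delta}(\pm y-\lambda^2)$. The bounds on the derivatives of $\varphi$ show that, for $j<K$ and uniformly in $y$,
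\[
D_j=-\delta\Phi_j'+o(\Psi),\qquad\Phi_{j+1}=\Phi_j-\frac\delta2(\Phi_j''-\Phi_j'^2)+\bigl(O_{R,T}(\delta^2)+o(1)\bigr)\Psi.
\]
They also show that the first two derivatives of $\Phi_{j+1}-\Phi_j$ are $O_{R,T}(\delta\Psi)$. Expand $\Phi_{j+1}(Y_{j+1})$ to second order around $Y_j$, using Lemma \ref{step}. The first order term contributes $-\delta\Phi_j'^2$, and the second contributes $\delta\Phi_j''/2$. The remainder has mean $O_{R,T}(\delta^{3/2})\Psi(Y_j)$. So, outside the exceptional event,
\[
\frac{D_j(Y_j)^2}{2\delta}+\E\bigl(\Phi_{j+1}(Y_{j+1})\mid x^j\bigr)\le\Phi_j(Y_j)+\bigl(O_{R,T}(\delta^{3/2})+o(1)\bigr)\Psi(Y_j).
\]
Sum over $j<K$, and use \eqref{chooseT}, \eqref{init}, \eqref{exc} and \eqref{weight}. Whatever $R$ is, a large enough $K$ gives
\begin{equation}\label{early}
\sum_{j<K}\frac{\E D_j(Y_j)^2}{2\delta_j}+\E\Phi_K(Y_K)\le(1+5\eps)\alpha.
\end{equation}

It remains to treat stage $K$. Since $\Phi_K\ge R|D_K|$, we have $\E|D_K(Y_K)|\le2\alpha/R$. By \eqref{weight}, $\E|D_K(Y_K)|^3=O(C_T\alpha)$. So $\E D_K(Y_K)^2=O(\alpha\sqrt{C_T/R})$, with absolute implied constants. We choose $R$ to make this at most $\eps\delta_*\alpha$, and then choose $K$ as required for \eqref{early}.

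Finally, $|D_j|=O(\Psi)$ for every $j$, so the error terms in the bounds for $I_j$ add up to $o(\mu)$. By \eqref{chain}, \eqref{late} and \eqref{early}, $\KL(\nu)\le(1+7\eps+o(1))\mu$. We also have $\KL(\nu)\ge-\nu(A)\log P(A)-\log2$. Together with \eqref{success}, this proves the second inequality in \eqref{goal}, and the theorem. \qed

\section{Appendix: proof of Proposition \ref{steer}}\label{annex}

We use Pisier's inequality \cite{Pis}: a locally Lipschitz function $f$ of a standard Gaussian vector satisfies $\|f-\E f\|_q=O(\sqrt q\,\|\,|\nabla f|\,\|_q)$ for $q\ge2$. For an $M$-tame $x$, it gives
\begin{equation}\label{pisier}
\|f(x)-\E f(x)\|_q=O\bigl(M^2\sqrt q\,\|\,|\nabla f|(x)\|_q\bigr),
\end{equation}
where $|\nabla f|$ denotes the local Lipschitz constant. In particular $\|\hat x(k)\|_q=O(M^2\sqrt q)$. By invariance under dilations,
\[
(m-1)\E c_1^2\le\sum_k\E|\hat x(k)|^4=O(mM^8).
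\]
Since $|\nabla c_1|\le2$ on the cube, (a) follows from \eqref{pisier}.

For (b), fix $q=M^2$. All exponents written $O(1)$ are independent of $B$. Call a random variable $X$ \textbf{small} if $\|X\|_q\le M^{O(1)-B/4}$. If $B$ is large, a small variable has modulus greater than $M^{-3}$ with probability at most $2^{-q}$. Call $X$ \textbf{negligible} if $\E|X|^2\le M^{O(1)}e^{-c_0M^2}$ for some absolute $c_0>0$. Call a random vector $p$ negligible if $\|p\|/\sqrt m$ is.

We will use two remarks. First, if a negligible vector has a law invariant under dilations, its coordinate at $1$ is negligible. Second, suppose that $p$ is negligible and that all coordinates of $p$ and $p'$ have sixth moments $M^{O(1)}$. Then their pointwise product is negligible, by the Cauchy--Schwarz inequality.

\subsection{The required displacement}

Let $\tilde x(k)$ be the projection of $\hat x(k)$ onto the disc of radius $M^3$. By the moment bound on $\hat x(k)$, the vector $\hat x-\tilde x$ is negligible. Let $\tilde c$ and $c^\circ$ be the inverse Fourier transforms of $|\tilde x|^2$ and $|\hat x|^2$, with their coordinate at $0$ replaced by $0$. Then $\tilde c$ is a $2M^3$-Lipschitz function of $x$, its Fourier transform is bounded by $M^6$, and $c^\circ-\tilde c$ is negligible. Put
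\[
d_0=0,\qquad d_u=D(\tilde c_u)-\E D(\tilde c_1)\quad(u\ne0).
\]
The vector $d$ is even and centred. It is a $2M^4$-Lipschitz function of $x$, unchanged by $x\mapsto-x$.

Let $\vartheta:\R\to[0,1]$ be $M$-Lipschitz, equal to $1$ for $|t|\ge h$ and to $0$ for $|t|\le h-1/M$. Put
\[
a(x)=\Bigl(\frac1m\sum_{u\ne0}\vartheta(\tilde c_u)^2\Bigr)^{1/2}.
\]
The hypothesis on $h$ gives $\E\vartheta(\tilde c_1)^2\le2M^{-B}$. By the Cauchy--Schwarz inequality, it follows that $\E D(\tilde c_1)^2\le M^{O(1)-B/2}$. Both $a$ and $\|d\|/\sqrt m$ are $M^{O(1)}m^{-1/2}$-Lipschitz, and $m\ge M^B$. So \eqref{pisier} gives
\begin{equation}\label{sparse}
\|a\|_q\le M^{O(1)-B/2},\qquad\|d\|/\sqrt m\text{ is small}.
\end{equation}

\begin{lemme}\label{pair}
Let $p=p(x)$ be an $M^{O(1)}$-Lipschitz vector with $\|p_u\|_{2q}\le M^{O(1)}$ for all $u$, and let $X=m^{-1/2}\sum_ud_up_u$. Then $X-\E X$ is small.
\end{lemme}

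\begin{proof}
Near a given $x$, only the $d_u$ with $|\tilde c_u|\ge h$ vary. There are at most $a^2m$ of them. By the product rule and H\"older's inequality,
\[
|\nabla X|\le M^{O(1)}\Bigl(\frac{\|d\|}{\sqrt m}+a^{1/2}\Bigl(\frac1m\sum_u|p_u|^4\Bigr)^{1/4}\Bigr).
\]
Now use \eqref{sparse} and \eqref{pisier}.
\end{proof}

Write $(f\star g)_u=m^{-1/2}\sum_tf_tg_{u-t}$, so that $f\star g$ has Fourier transform $\hat f\hat g$. Lemma \ref{pair} shows that
\begin{equation}\label{three}
\hat d(k),\qquad(d\star x)_i,\qquad(d\star\tilde c)_1\qquad\text{are small}
\end{equation}
for all $k$ and $i$, provided that their means are small. The first has mean zero because $d$ is centred. The second has mean zero because it is odd in $x$. For the third, invariance under dilations gives $(m-1)\E(d\star\tilde c)_1^2\le M^{12}\E\|d\|^2$.

\subsection{The steering map}

The natural correction is $w=d\star x/(2\beta)$. To obtain a bounded Lipschitz map, we replace it by
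\[
v=\clip_{M^{-2}}(w'),\qquad\text{where}\quad\widehat{w'}(k)=\frac{\tilde x(k)\clip_1(\hat d(k))}{2\beta}.
\]
The clipping is done coordinate by coordinate. Note that $\hat d$ is real, since $d$ is even. The map $v$ is real, odd and $3M^7$-Lipschitz, and it commutes with dilations. It satisfies $\|v\|\le M^3\|d\|$.

By \eqref{three}, both $w'-w$ and $\clip_{M^{-2}}(w)-w$ are negligible. Hence so is $v-w$. By \eqref{pisier} and \eqref{three}, the Fourier coefficients of $v$ and $w$ have sixth moments $M^{O(1)}$.

\subsection{End of the proof}

The Fourier transform of $c(x+v)-c(x)-c(v)$ is $2\operatorname{Re}(\overline{\hat x}\,\hat v)$. Replacing $v$ by $w$ in this expression changes it by a negligible vector. The result is the Fourier transform of
\[
\Lambda=\frac{d\star c(x)}\beta=\frac{\|x\|^2}{\beta m}\,d+\frac{d\star\tilde c}\beta+\frac{d\star(c^\circ-\tilde c)}\beta.
\]
The last term is negligible. The middle term has a small coordinate at $1$, by \eqref{three}. By \eqref{pisier}, the variable $\|x\|^2/(\beta m)-1$ has $L^{2q}$ norm at most $M^{O(1)}m^{-1/2}$. Therefore
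\begin{equation}\label{resp}
\Lambda_1=d_1+\text{small}+\text{negligible}.
\end{equation}

The variable $c_1(v)$ is also small. Indeed, its gradient is at most $6M^7\|v\|/\sqrt m$, which is small by \eqref{sparse}. Its mean has modulus at most $M^{O(1)}m^{-1/2}$, by invariance under dilations and the identity
\[
\sum_{u\ne0}c_u(v)=\sqrt m\,|\hat v(0)|^2-\|v\|^2/\sqrt m.
\]
Finally, $d_1-D(c_1(x))$ is a negligible variable plus a small constant. So $c_1(x+v)-c_1(x)-D(c_1(x))$ is the sum of a small and a negligible variable. For a sufficiently large absolute $B$, this proves the first assertion of (b).

For the second, Parseval's identity gives $\|w\|^2=\langle d,\Lambda\rangle/(4\beta)$. By invariance under dilations and \eqref{resp},
\[
\E\|w\|^2\le\frac m{4\beta}\bigl(\E d_1^2+M^{-3}\E|d_1|+e^{-2M}\bigr).
\]
We have $\E d_1^2\le\E D(\tilde c_1)^2$ and $\E|d_1|\le2\E|D(\tilde c_1)|$. Since $v-w$ and $\tilde c_1-c_1$ are negligible, the stated bound on $\E\|v\|^2$ follows. \qed

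\end{document}
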